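# Price Ratios and Thresholds: A Short Proof of the Price Bound for Approximate Market Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the prices of a $(1+\epsilon)$-approximate equilibrium of a linear Fisher market, in the sense of Garg and Kapoor, can lie from the exact prices. For $n$ buyers and $m$ goods, a single pigeonhole argument places the ratio between $(1+\epsilon)^{-(d+1)}$ and $(1+\epsilon)^d$, where $d=\min(n,m-1)$. For $m\le n$ this contains the bound stated by Garg and Kapoor. For $m>n$ their statement is false as printed, and both its exponents must be increased by one. Our exponents are optimal for all $n$ and $m$. The same argument gives a price roll-back algorithm that needs no path auctions or dynamic trees and solves rational instances exactly.

## 1 Introduction

This paper concerns the *market equilibrium problem* in the Fisher model with linear utilities. Eisenberg and Gale [4] showed that equilibrium prices exist and are unique in this model.

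Algorithms for finding these prices fall into two broad groups. The first solves a convex program, such as those of [4] and Shmyrev [12]. A recent interior point method of this kind is given in [10]. The second group is combinatorial. It includes the primal-dual algorithm of Devanur et al. [3], the strongly polynomial algorithms of Orlin [11] and Végh [13], and auction algorithms [5, 6].

An auction with bid increment $\epsilon$ yields only an approximate equilibrium. Garg and Kapoor [7] obtained an exact algorithm by repeatedly rolling the prices back and halving $\epsilon$. Their central result, Theorem 2 of [7], determines how far to roll back. It states that with $n$ buyers the approximate and exact prices satisfy

$$\frac{p_j^*}{(1+\epsilon)^{n}}\le p_j\le(1+\epsilon)^{n-1}p_j^*. \tag{1}$$

Their proof rescales the buyers' spending, superimposes the two allocations in a weighted directed graph, and cancels cycles until none remain. Four lemmas on the paths and isolated vertices of these graphs then give the bound. We know of no other proof in the literature.

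We give a proof that uses no graph and modifies neither allocation. Order the goods by the ratio $p_j/p_j^*$. Among a few geometrically spaced thresholds, there is one that no buyer's money crosses upwards in passing from the exact to the approximate solution. Counting the money above such a threshold gives the upper bound, and counting the money below one gives the lower bound.

With $m$ goods, the proof gives exponents $d+1$ and $d$ in place of $n$ and $n-1$, where $d=\min(n,m-1)$. This proves (1) for $m\le n$ and improves it for $m<n$. **For $m>n$, both inequalities in (1) are false in general**, and we show that our exponents are the correct ones. The slip in [7] is small: a path between two goods is taken to have at most $2(n-1)$ edges, whereas it can have $2d$.

We also derive the algorithmic consequence from the same lemma. The path auctions of [7] use dynamic trees with multipliers to obtain a cost of $O(n\log n)$ per price rise. We give a different auction, using only lists and binary heaps, that costs $O(n\log(n+m))$ per price rise and has the same $O(nm)$ bound on price rises for each halving of $\epsilon$. Our aim here is simplicity rather than a record running time.

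Several ingredients come from earlier work. Comparing expenditure on the goods of extreme price ratio is a standard way to prove monotonicity of *exact* equilibrium prices; see, for example, Cole and Tao [2, Lemma 5.3]. Inequality (9) below is the one-step case of Lemma 4 of [7]. The search for an uncrossed threshold resembles the gap argument for distance labels in network flows. The roll-back scheme is that of [7], and our auction works with money rather than quantities, as in [3, 11, 12]. Its selection rule adapts the first-active (relabel-to-front) method for minimum cost flows [8].

Section 2 fixes the model. Section 3 contains the whole proof of the price bound. Section 4 shows that the bound is tight, and Section 5 presents the algorithm.

## 2 Market Model and Preliminaries

A market has a set $B$ of $n$ buyers and a set $S$ of $m$ divisible goods. Buyer $i$ has budget $e_i>0$, good $j$ has supply $a_j>0$, and a unit of $j$ is worth $v_{ij}\ge0$ to $i$. As usual, we assume that every buyer values some good and every good is valued by some buyer. (A good that nobody values has price zero and can be deleted.)

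An allocation $X^*\ge0$ and prices $P^*>0$ form a *market equilibrium* if

$$\forall j:\ \sum_i x^*_{ij}=a_j,\qquad \forall i:\ \sum_j x^*_{ij}p^*_j=e_i, \tag{2}$$

$$\forall i,j,k:\quad x^*_{ik}>0\ \Rightarrow\ v_{ij}/p^*_j\le v_{ik}/p^*_k. \tag{3}$$

An equilibrium exists and its prices are unique [4]. We fix one. For $A\subseteq B$, $T\subseteq S$ and any prices $P$, write

$$e(A)=\sum_{i\in A}e_i,\qquad P(T)=\sum_{j\in T}a_jp_j,\qquad r_j=p_j/p_j^*.$$

By (2), $e(B)=P^*(S)$. Throughout, $q=1+\epsilon$ with $\epsilon>0$, and $d=\min(n,m-1)$.

## 3 Prices in an Approximate Equilibrium

Following [7], a non-negative triple $(X,P,\alpha)$ is a *$(1+\epsilon)$-approximate market equilibrium* if

$$\forall j:\quad \sum_i x_{ij}=a_j, \tag{4}$$

$$\forall i:\quad e_i/q\le\sum_j x_{ij}p_j\le e_i, \tag{5}$$

$$\forall i,j:\quad v_{ij}\le\alpha_ip_j,\quad\text{and}\quad x_{ij}>0\Rightarrow\alpha_ip_j\le q\,v_{ij}. \tag{6}$$

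Condition (6) implies that $P>0$ and that

$$\forall i,j,k:\quad x_{ij}>0\ \Rightarrow\ v_{ik}/p_k\le q\,v_{ij}/p_j. \tag{7}$$

**Theorem 1.** *In every $(1+\epsilon)$-approximate market equilibrium, every good $j$ satisfies*

$$\frac{p_j^*}{(1+\epsilon)^{d+1}}\le p_j\le(1+\epsilon)^{d}p_j^*,\qquad d=\min(n,m-1).$$

We first find the threshold, and then apply it once for each inequality.

**Lemma 1.** *Let $X\ge0$ and $P>0$ satisfy (7), and let $t>0$. There is a $\tau\in[t,q^dt]$ such that the sets $H=\{j:r_j>\tau\}$ and $A=\{i:x_{ij}>0\text{ for some }j\in H\}$ satisfy*

$$e(A)\le P^*(H),\qquad\text{equivalently}\qquad P^*(S\setminus H)\le e(B\setminus A). \tag{8}$$

*Proof.* Suppose $x_{ij}>0$ and $x^*_{ik}>0$. Multiplying (3) by (7) and cancelling $v_{ij}v_{ik}>0$ gives $r_j\le qr_k$. So with $\rho_i=\min\{r_k:x^*_{ik}>0\}$ we have

$$x_{ij}>0\ \Rightarrow\ r_j\le q\rho_i. \tag{9}$$

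Consider the intervals $[\rho_i,q\rho_i)$ for which $\rho_i<\max_j r_j$. At most $d$ of them are distinct, since there are $n$ buyers and at most $m-1$ ratios below the maximum. Each contains at most one of the $d+1$ numbers $t,qt,\dots,q^dt$. Let $\tau$ be one of these numbers that lies in none of the intervals.

If $i\in A$, then $\tau<r_j\le q\rho_i$ for some $j$, so the choice of $\tau$ forces $\rho_i>\tau$. Thus in the exact equilibrium the buyers in $A$ spend their entire budgets on $H$, which proves (8). ∎

**Proof of Theorem 1.** Apply Lemma 1 with $t=1$. The goods in $H$ are sold entirely to buyers in $A$, so (4), (5) and (8) give

$$P(H)\le e(A)\le P^*(H).$$

But $p_j>p_j^*$ for every $j\in H$. Hence $H$ is empty, and $\max_jr_j\le\tau\le q^d$.

Now apply Lemma 1 with $t=\min_jr_j$, so that $S\setminus H$ is non-empty. Buyers outside $A$ buy only from $S\setminus H$, so

$$P^*(S\setminus H)\le e(B\setminus A)\le qP(S\setminus H)\le q\tau P^*(S\setminus H).$$

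Hence $1\le q\tau\le q^{d+1}\min_jr_j$. ∎

## 4 Tightness of the Bounds

A market with one buyer and two goods already violates (1). Let both supplies and both utilities be $1$, and let the budget be $1+q$. Both equilibrium prices equal $(1+q)/2$. If the buyer receives everything, then (4)–(6) hold for $P=(1,q)$, $\alpha=1$, and also for $P=(1/q,1)$, $\alpha=q$. The first solution has $p_2>p_2^*$ and the second has $p_1<p_1^*/q$. We now extend this example to every size.

**Theorem 2.** *Fix $n,m\ge1$ and $\epsilon>0$. Over all markets of this size and their $(1+\epsilon)$-approximate equilibria, the supremum of $p_j/p_j^*$ is $q^d$ and the infimum is $q^{-(d+1)}$. In particular, each inequality in (1) has a counterexample whenever $m>n$.*

*Proof.* If $m=1$, the prices $P^*$ and $P^*/q$ attain the two bounds. So let $d\ge1$. It suffices to use $d$ buyers and $d+1$ goods, since splitting a buyer or a good into identical parts preserves all the conditions and price ratios.

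Fix $s\in(1/q,q)$ and let $\eta>0$ be small. Cut $[0,1]$ at the points $\eta^{i+1/2}$, $1\le i<d$, into intervals $I_1,\dots,I_d$. Separately, cut it at the points $(s\eta)^i$, $1\le i\le d$, into intervals $J_0,\dots,J_d$. Both families are numbered from right to left. For small $\eta$ the point $(s\eta)^i$ is interior to $I_i$ for every $i$, so $I_i\subseteq J_{i-1}\cup J_i$. Set

$$a_j=1,\qquad e_i=|I_i|,\qquad p_j=|J_j|,\qquad x_{ij}=|I_i\cap J_j|/|J_j|.$$

All goods are sold, all budgets are spent, and buyer $i$ buys only goods $i-1$ and $i$.

Let $(X^*,P^*)$ be the same construction with $s=1$. Put $v_{ij}=p_j^*$ for $j\in\{i-1,i\}$ and $v_{ij}=0$ otherwise. Then $(X^*,P^*)$ is an equilibrium, and

$$r_j=s^j\,\frac{1-s\eta}{1-\eta}\quad(j<d),\qquad r_d=s^d.$$

For small $\eta$, every quotient $r_i/r_{i-1}$ lies in $(1/q,q)$. Hence $\alpha_i=1/\min(r_{i-1},r_i)$ satisfies (6). Both $(X,P,\alpha)$ and $(X,P/q,q\alpha)$ are therefore approximate equilibria, and their ratios at good $d$ are $s^d$ and $s^d/q$. Let $s\to q$ in the first and $s\to1/q$ in the second. Theorem 1 gives the opposite inequalities. ∎

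## 5 Price Roll-Back without Path Auctions

In the auction of Figure 1, buyer $i$ places an amount of money $b_{ij}$ on good $j$, and all money is placed at all times. Let $c_j=\sum_ib_{ij}$, and call $j$ *overfull* if $c_j>a_jp_j$. The *favourite* $f(i)$ of buyer $i$ is the good of smallest index that maximizes $v_{ij}/p_j$ at the current prices. Let

$$Z_j=\{i:b_{ij}>0,\ f(i)\ne j\}.$$

The *stamp* of a good is the time of its latest raise in the current call, or $0$ if there has been none.

```
procedure auction(ε, P)
  every buyer i places all of e_i on f(i)
  while some good is overfull do
    let j be an overfull good of largest stamp
    if Z_j contains a buyer i then
      move:  transfer min(b_ij, c_j − a_j p_j) of i's money from j to f(i)
    else
      raise: p_j ← (1+ε) p_j
  return the allocation x_ij = a_j b_ij / c_j and the prices P/(1+ε)

algorithm roll-back(δ)
  ε ← 1;  (X, P) ← auction(ε, P⁰ / 2^(d+1))
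  while ε > δ do
    P ← P / (1+ε)^(2d+1);  ε ← ε/2
    (X, P) ← auction(ε, P)
  return (X, P)
```

**Fig. 1.** The auction and the roll-back scheme

The starting prices are $p_j^0=\max_i\big(e_iv_{ij}/\sum_ka_kv_{ik}\big)$. They satisfy $P^0\le P^*$, because the equilibrium utility of buyer $i$ is at least $e_iv_{ij}/p_j^*$ and at most $\sum_ka_kv_{ik}$. Let $M=\max_jp_j^*/p_j^0$.

The next lemma plays the role of the acyclicity property in [6] and [7, Lemma 6].

**Lemma 2.** *Throughout the auction, the matrix $(b_{ij})$ and the current prices satisfy (7). Every move sends money to a good of strictly smaller stamp.*

*Proof.* Money of buyer $i$ reaches $j$ only while $f(i)=j$, and $f(i)$ leaves $j$ only when $j$ is raised. So $Z_j$, which is initially empty, gains members only at a raise of $j$. It is also empty just before each such raise. Hence if $i\in Z_j$, then $j$ was the favourite of $i$ just before the latest raise of $j$.

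Since that moment, $p_j$ has grown by exactly the factor $q$ and no price has fallen. This gives (7) for $i\in Z_j$, and (7) is immediate when $f(i)=j$. Any good of larger stamp than $j$ has grown in price by at least the factor $q$ since that moment. It therefore still ranks below $j$ for buyer $i$, ties included, and cannot be $f(i)$. ∎

**Lemma 3.** *Any initial part of the auction that contains $W$ raises contains at most $(2n+1)W$ moves. It can be executed in $O(nm+nW\log(n+m))$ arithmetic operations.*

*Proof.* A move from $j$ either removes a buyer from $Z_j$ or *levels* $j$, that is, makes $c_j=a_jp_j$. Each raise adds at most $n$ members to the sets $Z_j$, so there are at most $nW$ moves of the first kind.

After $j$ is levelled, neither $j$ nor any good of larger stamp is overfull. By Lemma 2 this remains true until the next raise. So each good is levelled at most once in any period without raises.

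Next, every overfull good is either a favourite or the good raised last. This holds initially and is preserved by moves. When $j$ is raised, only $j$ can cease to be a favourite. Moreover, the previously raised good, if different from $j$, is not overfull, or it would have been selected. So raises preserve the property too. It follows that at most $n+1$ goods are levelled in each period. No move precedes the first raise, so there are at most $(n+1)W$ levelling moves.

Keep the sets $Z_j$ in doubly linked lists and the overfull goods in a heap ordered by stamp. For each buyer, keep a heap of all goods that yields $f(i)$. Initialization costs $O(nm)$, a move costs $O(1)$ list and heap updates, and a raise costs $O(n)$ such updates. ∎

**Lemma 4.** *Suppose the auction starts with $q^{-K}\le r_j\le q^{-(d+1)}$ for all $j$. Then it makes at most $m(K+d+1)$ raises and returns a $(1+\epsilon)$-approximate market equilibrium.*

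*Proof.* Once $j$ has been raised, we have

$$c_j\ge a_jp_j/q. \tag{10}$$

Indeed, this holds just after each raise of $j$, and a move from $j$ leaves $c_j\ge a_jp_j$.

At any moment, Lemma 2 lets us apply Lemma 1 to $(b_{ij})$ with $t=q$. Every good in $H$ has been raised, so by (10) it has $c_j>a_jp_j^*$. But $\sum_{j\in H}c_j\le e(A)\le P^*(H)$. Hence $H$ is empty and $r_j\le q^{d+1}$ for all $j$. This bounds the number of raises, and by Lemma 3 the loop ends.

When it ends, no good is overfull. Lemma 1 with $t=\min_jr_j$ then gives

$$0<P^*(S\setminus H)\le e(B\setminus A)\le\sum_{j\notin H}c_j\le P(S\setminus H)\le\tau P^*(S\setminus H).$$

Thus $\tau\ge1$ and $\min_jr_j\ge q^{-d}$. Every good has therefore been raised, and $a_jp_j/q\le c_j\le a_jp_j$ for all $j$.

The returned allocation satisfies (4). At the returned prices, buyer $i$ pays $b_{ij}a_jp_j/(qc_j)\in[b_{ij}/q,\,b_{ij}]$ for good $j$, which gives (5). Taking $\alpha_i$ to be the largest utility per unit of money at these prices, we obtain (6) from Lemma 2. ∎

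**Theorem 3.** *For $0<\delta\le1/2$, algorithm `roll-back` finds a $(1+\delta)$-approximate market equilibrium in*

$$O\big(nm\,(\log M+\min(n,m)\log(1/\delta))\log(n+m)\big)$$

*arithmetic operations. For rational input of total bit length $L$, an exact equilibrium can be found in $O(nm\min(n,m)\,L\log(n+m))$ arithmetic operations, counting integer rounding as one operation.*

*Proof.* Lemma 4 applies to the first call with $K=\log_2M+d+1$. After a call with parameter $q$, Theorem 1 shows that the rolled-back prices satisfy $q^{-(3d+2)}\le r_j\le q^{-(d+1)}$. The next parameter $q'=1+\epsilon/2$ satisfies $q'\le q\le q'^2$, so Lemma 4 applies to the next call with $K=6d+4$. There are $\lceil\log_2(1/\delta)\rceil$ calls after the first, and Lemma 3 gives the first bound.

The second bound follows by standard rounding (compare [3]). Scale the budget vector, the supply vector and each buyer's utility vector to integers. Consider a connected component of the bipartite graph $\{(i,j):x^*_{ij}>0\}$, with buyer set $C$. Choose a spanning tree rooted at a good $j_0$, and let $\pi(i)$ be the parent of buyer $i$. By (3), each child $k$ of $i$ has $p_k^*=p^*_{\pi(i)}v_{ik}/v_{i\pi(i)}$. So for every good $k$ in the component,

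$$w_k=\frac{p_k^*}{p_{j_0}^*}\prod_{i\in C}v_{i\pi(i)}$$

is a product of one positive utility for each buyer in $C$. By (2), $p_k^*=e(C)\,w_k/\sum_la_lw_l$, where $l$ ranges over the goods of the component. Hence every equilibrium price is at most $e(B)$ and has denominator at most

$$D=\Big(\sum_ja_j\Big)\prod_i\max_jv_{ij}.$$

Take $\delta=1/(5m\,e(B)D^2)$. Both $\log(1/\delta)$ and $\log M$ are $O(L)$, and Theorem 1 gives

$$|p_j-p_j^*|\le\big((1+\delta)^m-1\big)e(B)\le2m\delta\,e(B)<\frac1{2D^2}.$$

Only one fraction of denominator at most $D$ can be this close to $p_j$. By Legendre's theorem [9, Theorem 184], a fraction $u/w$ with $|y-u/w|<1/(2w^2)$ is a convergent of the continued fraction of $y$. So $p_j^*$ can be recovered from $p_j$ in $O(\log D)$ steps.

Finally, an equilibrium allocation is given by one maximum flow. It sends $e_i$ from each buyer $i$, along edges maximizing $v_{ij}/p_j^*$, to goods of capacity $a_jp_j^*$. In a bipartite network with $E$ edges and $n_1$ vertices on the smaller side, a maximum flow takes $O(n_1E+n_1^3)$ operations [1]. Here that is $O(nm\min(n,m))$. ∎
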